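# Deterministic Constant-Factor Clustering of Euclidean Data Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a deterministic one-pass algorithm that approximates the Euclidean k-means and k-median objectives within a constant factor in every dimension. The input is an insertion-only stream of at most $n$ integer vectors in $\mathbb R^d$ of length at most $\Delta/2$, where $n$ and $\Delta$ are known. For each fixed $\gamma>0$, the algorithm uses $\tilde O(kd)$ words of memory and $\tilde O(kd+d^{1+\gamma})$ amortized time per point, where $\tilde O$ hides factors polylogarithmic in $nd\Delta$. At any moment it can report, in polynomial time, $k$ centers whose cost is within a factor of optimal that depends only on $\gamma$. We then give a variant that uses only distances and applies to every metric of negative type. For Euclidean k-means and any $0<\delta\le 1$, the variant stores $\tilde O(k^{1+\delta})$ points and has approximation factor $O(1/\delta)$.

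## 1 Introduction

An algorithm that clusters a long stream must discard almost everything it reads, and must sooner or later compress its own summaries. The STREAM algorithm of O'Callaghan, Mishra, Meyerson, Guha and Motwani [27], which builds on [15], does this directly. It replaces each chunk of data by $k$ weighted centers and clusters those centers again when they become too numerous. Given a deterministic subroutine, the method is deterministic. However, its guarantee loses a constant factor at each round of reclustering, so a constant guarantee requires memory polynomial in the stream length.

Random sampling removes this loss [8]. The resulting guarantee is probabilistic, and a failed run cannot be repeated once the stream is gone. In a general metric accessed through distances, randomness is in fact necessary: for fixed $k$, no deterministic algorithm that computes a near-linear number of distances has a constant approximation factor [11].

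The data clustered in [27], and by deterministic heuristics such as BIRCH [30], are Euclidean vectors. We show that for such data the accumulating loss can be removed without randomness, using memory nearly linear in $k$.

**The Clustering Problem** Given points $X$ and an integer $k$, we seek $k$ centers that minimize the sum of the $z$th powers of the distances from the points to their nearest centers. The case $z=2$ is k-means, or the sum of squared distances (SSQ). The case $z=1$ is k-median. An algorithm with any finite approximation factor must be able to reproduce a stream consisting of $k$ distinct points, so it needs room for $k$ points.

**Overview of Results** Our main result is Theorem 2. Fix $\gamma>0$. On insertion-only streams of bounded integer vectors, it gives a deterministic $O_\gamma(1)$-approximation for both objectives, with $\tilde O(kd)$ words of memory and $\tilde O(kd+d^{1+\gamma})$ amortized time per point. The memory is optimal up to polylogarithmic factors. When $d\le k^{1/\gamma}$, the entire pass takes the time of one iteration of Lloyd's k-means heuristic, up to such factors. The guarantee holds for every prefix of every such stream, including streams chosen with knowledge of the algorithm's memory.

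To our knowledge, no earlier deterministic algorithm achieves a constant factor in high dimension with this memory and polynomial time. We also know of none that achieves it in this running time with random access to the data.

Theorem 3 gives a variant that never looks at coordinates. For Euclidean SSQ it has factor $O(1/\delta)$, stores $\tilde O(k^{1+\delta})$ points, and computes that many distances per point, amortized. It also applies to $\ell_1$ and to every other metric of negative type. Thus the lower bound for general metrics fails under negative type, even when the algorithm has the same access to the input.

Both algorithms use a deterministic version of Meyerson's rule for opening facilities [25]. They keep a weighted sample of the poorly served points and open a facility where this sample is dense. The sample is maintained by repeated halving. The difficulty is to keep a cluster visible through $\log n$ halvings without knowing where it is. Preserving its mass in a slightly larger ball each time is not enough, because the radius would grow at every halving. We instead associate a fixed, locally supported function with each location, and halve so that none of these functions loses much mass.

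Section 2 gives definitions. Section 3.1 presents the streaming algorithm, and Section 3.2 its halving subroutine. Section 4 gives the variant that uses only distances. The constants in Theorem 2 are very large, and we make no claim about practical performance.

**Related Work** Charikar, O'Callaghan and Panigrahy [8] obtained a randomized constant-factor algorithm with $k\,\mathrm{polylog}\,n$ memory in general metrics; see [7] for a later improvement. In Euclidean space, randomized algorithms maintain $(1+\epsilon)$-coresets in memory nearly linear in $kd$, with faster updates than ours [10]. Guo et al. [16] handle deletions and adaptive adversaries, also with randomization.

Known deterministic methods pay in other ways.

- The hierarchy of [15] has factor $2^{O(1/\delta)}$ with memory $n^\delta$, for $k$ sufficiently small.
- The coresets of Har-Peled and Mazumdar [19] have size exponential in $d$.
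- Barger and Feldman [6] obtain an $O(\log n)$ factor with $k^{O(1)}\log n$ stored points, in time exponential in $k$.
- Cohen-Addad, Saulpic and Schwiegelshohn [9] obtain $(1+\epsilon)$-coresets with memory roughly quadratic in $k$, again in time exponential in $k$.
- With random access, Costa and Farokhnejad [11] approximate SSQ in any metric within $O(\log^2(n/k))$ in time $\tilde O(nk)$. They also prove a lower bound of $\Omega((\log n/(\log k+\log\log n))^2)$ on the factor of any deterministic algorithm with this running time.

Narayanan [26] showed that geometry helps deterministic algorithms in a related offline problem, that of finding a ball containing a constant fraction of the input.

Several of our ingredients are standard. Cascades of halved buffers are used for quantiles [23] and geometric range counting [5]. Our distance tests follow the hashing methods of [12, 22], and our embedding is a shortened form of Indyk's [20]. Charging an error to a much heavier surrounding ball is the idea behind ball growing [4]. The greedy kernel halving in Section 4 is that of Karnin and Liberty [21]. Our contributions are the opening rule, the localized halving of Lemma 5, and the analyses that turn halving guarantees into clustering guarantees.

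## 2 Preliminaries

A stream is a sequence of at most $n$ points of a metric space, possibly with repetitions. All nonzero distances between stream points lie in $[1,\Delta]$. The values $n,\Delta\ge2$ and $k\le n$ are known. We put $\ell=\lfloor\log_2 n\rfloor+1$. A word has $O(\log(nd\Delta))$ bits. The constants and logarithmic exponents in $\tilde O$ may depend on $\gamma$.

Sets of stream points are multisets. For a weighted set $Y$ and a function $f$, we write $f(Y)$ for the weighted sum of $f$ over $Y$.

**Definition 1 (Clustering Cost)** For a set $C$ of at most $k$ points of the ambient space, let
$$\mathrm{cost}_z(X,C)=\sum_{x\in X}\mathrm{dist}(x,C)^z .$$
An $\alpha$-approximation is such a set whose cost is at most $\alpha$ times that of every other.

**Definition 2 (Summary)** A summary of $X$ with *stretch* $\beta\ge1$ is a set $F\subseteq X$ of *facilities*, together with an assignment $\pi:X\to F$, such that
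$$\#\{x:\mathrm{dist}(x,\pi(x))>\beta t\}\ \le\ 2\,\#\{x:\mathrm{dist}(x,C)>t\}$$
for every $t>0$ and every $C$ with $|C|\le k$. Only $F$ and the weights $|\pi^{-1}(y)|$, $y\in F$, are stored.

We use known algorithms to cluster a summary.

**Fact 1** For $z\in\{1,2\}$, a weighted metric instance $F$, with centers restricted to $F$, can be approximated deterministically within an absolute constant. Single-swap local search [3, 17] does this in polynomial time with $O(|F|)$ additional words. The algorithm of Mettu and Plaxton [24] does it with $\tilde O(|F|^2)$ operations and distance evaluations.

The next claim is the standard reduction of [15].

**Claim 1** For $z\in\{1,2\}$, applying Fact 1 to a summary of stretch $\beta$ gives an $O(\beta^z)$-approximation for $X$.

**Proof:** Fix $C$ and let $V=\mathrm{cost}_z(X,C)^{1/z}$. Integrating the inequality of Definition 2 against $zt^{z-1}\,dt$ gives
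$$\Big(\sum_x\mathrm{dist}(x,\pi(x))^z\Big)^{1/z}\le 2\beta V.$$
By Minkowski's inequality, $\mathrm{cost}_z(F,C)^{1/z}\le(1+2\beta)V$. Moving each center to its nearest facility at most doubles this quantity. Fact 1 therefore returns $C'$ with $\mathrm{cost}_z(F,C')^{1/z}=O(\beta V)$. A second use of Minkowski's inequality gives $\mathrm{cost}_z(X,C')^{1/z}=O(\beta V)$. □

## 3 Clustering Streaming Data

The algorithm calls a subroutine HALVE, which receives a *block* $G$ of $M$ points and returns a subset $S$ of $M/2$ *survivors*. We first determine what is needed from this subroutine, and then construct it.

### 3.1 Streaming Algorithm

We treat one distance scale at a time. Algorithm COVER has a radius $R$, an integer $K$, and an even integer $M$ as parameters. It keeps a facility set $A$, a counter $N$, and buffers numbered $0,\dots,\ell-1$. Initially the sets are empty and $N=0$. A point in buffer $i$ is a *record* of weight $2^i$.

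**Algorithm COVER**

For each arriving point $x$:

1. If $x$ is within $2R$ of a facility in $A$, go on to the next point.
2. Increase $N$ by one and put $x$ in buffer $0$. We say that $x$ is *counted*.
3. If the records within distance $R$ of $x$ have total weight at least $N/K$, add $x$ to $A$ and delete those records. Otherwise we say that $x$ is *missed*.
4. For $i=0,1,\dots$ in turn: if buffer $i$ has at least $M$ records, remove $M$ of them, apply HALVE, and put the survivors in buffer $i+1$.

Halving conserves weight, so the total weight that has ever entered a given buffer is at most $N$. In particular, buffer $\ell-1$ is never halved. No buffer ever holds more than $3M/2$ records.

For the analysis, let $\mu$ be the set of counted points, $Y$ the weighted set of current records, and $Z$ the weighted set of records deleted in Step 3. The total weight of $Y+Z$ is $N$.

**Lemma 1** Algorithm COVER has the following properties.

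1. Buffer $i$ has been halved at most $N/(2^iM)$ times.
2. At most $2K\ell$ facilities are opened.
3. When a point $x$ is missed, the weight of $Y+Z$ within distance $R$ of $x$ is less than $N/K$.

**Proof:** Each halving of buffer $i$ consumes weight $2^iM$, which gives the first statement.

While $2^e\le N<2^{e+1}$, each opening deletes weight at least $2^e/K$, and the total deleted weight is below $2^{e+1}$. Hence there are at most $2K$ openings for each of the $\ell$ values of $e$.

Every deleted record is within $R$ of a facility, and a missed point $x$ is farther than $2R$ from all facilities. So $Z$ has no weight within $R$ of $x$. The weight of $Y$ there is less than $N/K$ by Step 3. □

**Definition 3 (Soundness)** COVER is *$c$-sound*, for $c\ge1$, if $K\ge4k$ and the following holds with $r=R/c$. After every prefix of every stream, and for every $C$ with $|C|\le k$, at most $N/4$ missed points lie within distance $r$ of $C$.

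**Algorithm SUMMARIZE**

Run copies $j=0,\dots,J$ of COVER, where $J=\lceil\log_2\Delta\rceil$ and copy $j$ has radius $R_j=2^{j-2}$. For each arriving point $x$:

1. Give $x$ to every copy.
2. Let $\pi(x)$ be the nearest facility opened by any copy, and add one to its weight.

Every copy opens the first point, so $\pi$ is well defined. Facilities are never closed, and assignments never change.

**Theorem 1** If every copy of COVER is $c$-sound, then SUMMARIZE maintains a summary of each prefix with stretch $4c$ and $O(K\log n\log\Delta)$ facilities.

**Proof:** Fix a prefix and a set $C$ with $|C|\le k$. Let $\mathrm{out}(t)$ be the number of points farther than $t$ from $C$. We first show that a copy with $r=R/c$ misses at most $2\,\mathrm{out}(r)$ points.

Suppose that it misses at least one point. That point had weight one in its own test, so $N>K\ge4k$. Each counted point within $r$ of $C$ was either missed or opened. At most $N/4$ of them were missed. At most $k<N/4$ were opened, because the facilities of one copy are more than $2R\ge2r$ apart. Therefore $\mathrm{out}(r)\ge N/2$. At most $N$ points were missed, so the assertion follows.

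Now fix $t>0$, and let $j\ge0$ be the least integer with $4ct<2^j$. If $j>J$, then $4ct\ge\Delta$, and no assignment distance exceeds $4ct$.

Otherwise, an assignment distance greater than $4ct$ is also greater than $2R_j=2^{j-1}$. For $j\ge1$ this follows from the choice of $j$. For $j=0$ it holds because nonzero distances are at least one. A point with such an assignment distance was missed by copy $j$. Since $R_j/c>t$, there are at most $2\,\mathrm{out}(R_j/c)\le2\,\mathrm{out}(t)$ such points.

The bound on the number of facilities comes from Lemma 1. □

The next lemma gives a sufficient condition on HALVE. It is essential that the function $\Phi_o$ does not depend on the block.

**Lemma 2** Let $K=48k$ and $r=R/c$, with $c\ge1$. Suppose that for every possible input point $o$ there is a function $\Phi_o$ on input points, with values in $[0,2]$, such that:

- $\Phi_o(x)\ge1/2$ if $\mathrm{dist}(x,o)\le2r$;
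- $\Phi_o(x)=0$ if $\mathrm{dist}(x,o)>R$;
- for every block $G$, the survivors $S$ satisfy
$$2\Phi_o(S)\ \ge\ \Big(1-\frac1{2\ell}\Big)\Phi_o(G)-\frac{M}{\ell K}. \tag{1}$$

Then COVER is $c$-sound.

**Proof:** Consider a ball of radius $r$ that contains a missed point, and let $o$ be the last missed point in it. All quantities below refer to the moment when $o$ is tested in Step 3.

Let $a_i$ be the weighted sum of $\Phi_o$ over all records that have entered buffer $i$. Thus $a_0=\Phi_o(\mu)$, and we set $a_\ell=0$. Let $e_i\ge0$ be the part of $a_i$ due to records that are still in that buffer or were deleted from it in Step 3. The other records were consumed by halvings. By (1) and Lemma 1,
$$a_{i+1}\ \ge\ \Big(1-\frac1{2\ell}\Big)(a_i-e_i)-\frac{N}{\ell K}.$$
Induction on $i$ gives
$$a_i+\sum_{j<i}e_j\ \ge\ \Big(1-\frac1{2\ell}\Big)^{i}a_0-\frac{iN}{\ell K}.$$
For $i=\ell$, this implies $\Phi_o(Y+Z)\ge a_0/2-N/K$.

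On the other hand, $\Phi_o(Y+Z)\le2N/K$ by Lemma 1. Hence $a_0\le6N/K$. Every missed point in the ball has already been counted and lies within $2r$ of $o$, so it contributes at least $1/2$ to $a_0$. The ball therefore contains at most $12N/K$ missed points.

The counter never decreases, so this bound also holds with its final value. Summing over $k$ balls gives $12kN/K=N/4$. □

### 3.2 HALVE Algorithm

In this section the input points are vectors in $\mathbb Z^d$ of Euclidean length at most $\Delta/2$. We fix $\gamma>0$, and "constant" means depending only on $\gamma$.

#### 3.2.1 Previous Work on Derandomization

We use four standard constructions. In each, an individual entry can be computed from its index in time polynomial in the length of the index.

**Fact 2 ([1])** There is a four-wise independent family of $O(q^2)$ vectors in $\{-1,1\}^q$ with uniform marginals.

**Fact 3 ([2])** Messages of $L$ bits have a binary code of length $O(L^2)$ in which distinct codewords differ in at least one third of the positions.

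**Fact 4 (Extractors [18])** For $1\le h\le\nu$ there is a map $\mathrm{Ext}$, taking a $\nu$-bit input and an $O(\log\nu)$-bit seed to $\lfloor h/2\rfloor$ bits, with the following property. If no input has probability above $2^{-h}$, and the seed is uniform and independent of the input, then the output is within total variation distance $1/4$ of uniform.

**Fact 5 (Expander Walks [13, 14])** Fix $\alpha>0$. Let $0<\theta\le1/2$, and let $\Omega$ be a set whose size is a power of four. For some $m=O_\alpha(\log(1/\theta))$ there is a family of $|\Omega|\,2^{O(m)}$ sequences in $\Omega^m$ with the following property. For every $E\subseteq\Omega$, in all but a $\theta$ fraction of the sequences, the fraction of entries in $E$ is within $\alpha$ of $|E|/|\Omega|$.

The family size in Fact 2 and the code length in Fact 3 may be taken to be powers of four.

Applying Fact 2 directly in $\mathbb R^d$ would make the running time at least quadratic in $d$. We therefore first spread each vector over many short vectors. The construction is Indyk's [20], stopped after a constant number of rounds. We include a proof of the form we need.

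**Lemma 3** There are a constant $\zeta\in(0,1]$ and linear maps $\Psi_1,\dots,\Psi_B:\mathbb R^d\to\mathbb R^q$, with $q=\tilde O(d^{\gamma/4})$ and $Bq=\tilde O(d)$, such that for every $v$:

1. the average of $\|\Psi_iv\|^2$ over $i$ is at most $\|v\|^2$;
2. $\|\Psi_iv\|\ge\zeta\|v\|$ for at least a $\zeta$ fraction of the indices $i$.

All $B$ images of an input point can be computed in total time $\tilde O(d)$.

**Proof:** We describe one round, applied to a unit vector $v\in\mathbb R^{q_0}$. By padding with zeros, assume that $q_0\ge256$ is a power of four. Let $H$ be the orthogonal Hadamard matrix and put $w=(v,Hv)$, so that $\|w\|^2=2$.

Call an entry of $w$ heavy if its square exceeds $2/\sqrt{q_0}$. Let $I_1$ and $I_2$ be the heavy positions in the two halves, so $|I_1|+|I_2|\le\sqrt{q_0}$. Orthogonal projections satisfy $\|P+P'\|\le1+\|PP'\|$, and the $I_2\times I_1$ submatrix of $H$ has norm at most $\sqrt{|I_1||I_2|/q_0}\le1/2$. Hence the squares of the heavy entries sum to at most $3/2$. The remaining squares sum to at least $1/2$. After normalization they form a distribution on positions in which no probability exceeds $4/\sqrt{q_0}$.

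Apply Fact 4 to this distribution, with $D=\mathrm{polylog}\,q_0$ seeds and $B_0=\Theta(q_0^{1/4})$ outputs. Padding the seed and dropping an output bit if necessary, we make both numbers powers of four. For every position $i$ and seed $y$, append the entry
$$\tfrac12\sqrt{B_0/D}\;w_i$$
to the vector numbered $\mathrm{Ext}(i,y)$.

The average squared norm of these $B_0$ vectors is $1/2$. At least half of the extractor's outputs have probability at least $1/(2B_0)$, and each corresponding vector has squared norm at least $1/16$. At most a quarter of the vectors have more than $8q_0D/B_0$ entries, and which ones they are does not depend on $v$. Replace those by zero and pad the others to equal length.

One round thus achieves both properties with $\zeta=1/4$. It reduces the length to $q_0^{3/4}\,\mathrm{polylog}\,q_0$ and multiplies the total number of entries by $\mathrm{polylog}\,q_0$. It takes time $\tilde O(q_0)$ using the fast Hadamard transform. Apply it recursively $j$ times, where $(3/4)^j\le\gamma/4$, and take $\zeta=4^{-j}$. All scaling factors are powers of two, so the arithmetic is exact. □

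#### 3.2.2 Our New Algorithm

**Replacing Balls by Fixed Tests** There are too many Euclidean balls to enumerate. We replace each ball by a distribution over a small family of sets, called *tests*, which is fixed before the stream begins.

**Lemma 4** There are integer constants $a,c_0\ge1$ with the following property. Let $0<\theta\le1/2$, and let $u$ be at least a positive constant. There is a family $\mathcal T$ of $\tilde O(d^{1+\gamma/4}\theta^{-a})$ tests, and for each possible input point $o$ a distribution on $\mathcal T$, such that the probability $\psi_o(x)$ that a test from this distribution contains the input point $x$ satisfies
$$\psi_o(x)\ge\tfrac12\ \text{ if }\|x-o\|\le u,\qquad \psi_o(x)\le\theta\ \text{ if }\|x-o\|>c_0u.$$
Given the images of $x$ from Lemma 3 and the index of a test, membership can be decided in time $\tilde O(d^{\gamma/4})\,\mathrm{polylog}(1/\theta)$.

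**Proof:** Choose a uniform index $i$ and a uniform vector $\sigma$ from Fact 2, and put $\xi(v)=\langle\sigma,\Psi_iv\rangle$. Then $\mathbb E|\xi(v)|\le\|v\|$. Four-wise independence gives $\mathbb E\langle\sigma,w\rangle^4\le3\|w\|^4$. The Paley–Zygmund inequality and Lemma 3 therefore give
$$\Pr\big[\,|\xi(v)|\ge\zeta\|v\|/2\,\big]\ge3\zeta/16 .$$

Let $W\ge128/\zeta$ be a power of four, and set $c_0=2W/\zeta$. Choose $h$ uniformly from $\{0,\dots,W-1\}$ and give $x$ the cell number
$$\big\lfloor(\xi(x)/u+h)/W\big\rfloor .$$
This integer has $O(\log(d\Delta))$ bits. Encode it using Fact 3 and read one uniformly chosen bit. Let $\Omega$ be the set of all these choices. Its size is a power of four and is $\tilde O(Bq^2)=\tilde O(d^{1+\gamma/4})$. Each element of $\Omega$ assigns one bit to each point.

Suppose that $\|x-o\|\le u$. The number of shifts $h$ that separate the cells of $x$ and $o$ is at most $|\xi(x-o)|/u+1$. Their bits therefore differ with probability at most $2/W\le\zeta/64$.

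Suppose instead that $\|x-o\|>c_0u$. With probability at least $3\zeta/16$ we have $|\xi(x-o)|>Wu$, and then the cells differ. The bits therefore differ with probability at least $\zeta/16$.

Apply Fact 5 with $\alpha=\zeta/64$. Each sequence assigns an $m$-bit string to each point. A test is specified by a sequence and a string $y\in\{0,1\}^m$. It consists of the points whose strings differ from $y$ in at most $\zeta m/32$ positions. There are $|\Omega|\,2^{O(m)}\le|\Omega|\,\theta^{-a}$ tests, for a suitable constant $a$.

For the distribution associated with $o$, choose the sequence uniformly and let $y$ be the string of $o$. Both bounds on $\psi_o$ follow from Fact 5. □

**Localizing the Tests** Distant points may outweigh a cluster by a factor of about $k$. To make their contribution negligible we could take $\theta$ near $1/k$, but the number of tests would then be a large power of $k$. We instead take $1/\theta$ to be a small power of $k$, up to a logarithmic factor, and apply the tests only inside small groups of nearby points. The resulting error is proportional to the mass of a somewhat larger ball. We then protect that larger ball in the same way. A constant number of radii suffices.

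Set
$$K=48k,\qquad T=2(a+2),\qquad b=\lceil K^{1/T}\rceil\ge2,\qquad \eta=\frac1{4\ell},\qquad \theta=\frac1{32\ell b}.$$
Let $c=2c_0(9c_0)^{T-1}$ and $r=R/c$. Define radii by
$$u_1=2r,\qquad v_s=c_0u_s,\qquad u_{s+1}=9v_s .$$
Then $v_T=R$. For $1\le s\le T$, let $\mathcal T_s$ be the family from Lemma 4 with parameters $u_s$ and $\theta$. The lemma applies because $R\ge1/4$ in every copy of COVER. Finally, set
$$\nu=Tn\max_s|\mathcal T_s|,\qquad \Lambda=\lceil\eta^{-1}\ln(2\nu)\rceil,\qquad g=16\ell b\Lambda,\qquad M=4\ell K\Lambda .$$
Note that $g=\tilde O(b)$ and $M=\tilde O(k)$.

For each $s$ we form *patches* of the block $G$ as follows. Start with all points unmarked, and visit them in order. Suppose the visited point is unmarked and has at least $g$ unmarked points within distance $4v_s$, itself included. Then mark exactly $g$ of them, including the visited point, and call them a *dense patch*. After this pass, each point $y$ that is still unmarked defines a *sparse patch*, consisting of the unmarked points within $2v_s$ of $y$.

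Dense patches are disjoint from one another and from all sparse patches. After the pass, every unmarked point has fewer than $g$ unmarked points within distance $4v_s$.

**Choosing the Survivors** Let $\mathcal P$ be the indexed family of all intersections $Q\cap E$, where $Q$ is a patch for some $s$ and $E\in\mathcal T_s$. HALVE is called only if $M\le n$, so $|\mathcal P|\le\nu$. We balance these sets by the method of conditional expectations [28].

**Algorithm HALVE(block $G$)**

1. Compute the images of the points under the maps of Lemma 3. Form the dense patches for $s=1,\dots,T$.
2. Divide $G$ into pairs arbitrarily. Regard $S$ as containing an independent, uniformly chosen point of each pair, and define
$$\Gamma=\sum_{P\in\mathcal P}\exp\Big(\eta\big(|P|-2|S\cap P|\big)-\eta^2|P|\Big).$$
3. For each pair in turn, fix the choice that gives the smaller conditional expectation of $\Gamma$. Return $S$.

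**Lemma 5** HALVE satisfies the hypothesis of Lemma 2. It runs in time $M\cdot\tilde O(kd+d^{1+\gamma})$ and uses $\tilde O(kd)$ words.

**Proof:** *Balance.* The quantity $|P|-2|S\cap P|$ is a sum of at most $|P|$ independent signs, one for each pair that $P$ splits. Since $\cosh\eta\le e^{\eta^2/2}$, we have $\mathbb E\Gamma\le\nu$.

It suffices to make each comparison in Step 3 with additive error at most $1/M$. The final value of $\Gamma$ is then at most $2\nu$. All terms that occur in the comparisons are at most $4\nu$, so $O(\log\nu)$ bits of precision are enough. Each term of the final sum is at most $2\nu$, and hence
$$2|S\cap P|\ \ge\ (1-\eta)|P|-\Lambda\qquad\text{for all }P\in\mathcal P. \tag{2}$$

*The function $\Phi_o$.* Fix $o$, and let $\psi_s$ be the function that Lemma 4 associates with $o$ and $\mathcal T_s$. Let $f_s$ equal $\psi_s$ within distance $v_s$ of $o$, and zero elsewhere. Define
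$$\Phi_o=\sum_{s=1}^T b^{1-s}f_s .$$
This function does not depend on $G$. It takes values in $[0,2]$, is at least $1/2$ within distance $u_1=2r$ of $o$, and vanishes beyond distance $v_T=R$. It remains to prove (1).

Fix $s$. Select every dense patch that meets the ball of radius $v_s$ about $o$. If this ball contains an unmarked point, also select the sparse patch of one such point; that patch contains all unmarked points of the ball. Let $U_s$ be the union of the selected patches. Then:

- the selected patches are disjoint, and there are at most $1+|U_s|/g$ of them;
- $U_s$ contains every point of $G$ within $v_s$ of $o$;
- every point of $U_s$ is within $9v_s=u_{s+1}$ of $o$.

For a selected patch $Q$, average (2) over the distribution of tests associated with $o$. This gives
$$2\psi_s(S\cap Q)\ge(1-\eta)\psi_s(Q)-\Lambda.$$
We also have $\psi_s(U_s)\ge f_s(G)$ and $f_s(S)\ge\psi_s(S\cap U_s)-\theta|U_s|$. Summing over the selected patches therefore yields
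$$
\begin{aligned}
2f_s(S)&\ \ge\ (1-\eta)f_s(G)-\Lambda-\Big(\frac\Lambda g+2\theta\Big)|U_s|\\
&\ =\ (1-\eta)f_s(G)-\Lambda-\frac{\eta}{2b}|U_s|.
\end{aligned}\tag{3}
$$

For $s<T$, the function $f_{s+1}$ is at least $1/2$ on $U_s$, so $|U_s|\le2f_{s+1}(G)$. For $s=T$ we use $|U_T|\le M$. Multiply (3) by $b^{1-s}$ and sum over $s$:
$$2\Phi_o(S)\ \ge\ (1-2\eta)\Phi_o(G)-2\Lambda-\frac{\eta M}{2b^T}.$$
Here $2\eta=1/(2\ell)$ and $2\Lambda=M/(2\ell K)$. Since $b^T\ge K$, the last term is at most $M/(8\ell K)$. This proves (1).

*Resources.* Step 1 takes time $\tilde O(M^2d)$ and $\tilde O(Md)$ words. We store the dense patches, but neither the sparse patches nor $\mathcal P$.

The choice for a pair affects only the sets $P$ that contain exactly one of its points. We enumerate the sets containing a point $x$ as follows. For a given $s$, if $x$ is marked, it lies in one patch. Otherwise one scan of $G$ finds the fewer than $g$ unmarked points within $4v_s$ of $x$. These include the defining point and all members of every sparse patch containing $x$.

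In either case we examine at most $g$ patches of at most $g$ points each. We go through the patches and tests one at a time, computing each conditional term from scratch as a product over pairs. The time for one pair is
$$\tilde O\big(Md+g^2\,d^{1+\gamma/4}\theta^{-a}\,d^{\gamma/4}\big)=\tilde O\big(kd+b^{a+2}d^{1+\gamma/2}\big).$$
By the choice of $T$, we have $b^{a+2}=O(\sqrt k)$. Finally, $\sqrt k\,d^{1+\gamma/2}\le kd+d^{1+\gamma}$. □

**Theorem 2** For every fixed $\gamma>0$ there is a deterministic one-pass algorithm with the following guarantee. Given $k$, $n$, $\Delta$ and an insertion-only stream of at most $n$ vectors in $\mathbb Z^d$ of length at most $\Delta/2$, it maintains a summary of every prefix with stretch $O_\gamma(1)$ and $O(k\log n\log\Delta)$ facilities. It uses $\tilde O(kd)$ words and $\tilde O(kd+d^{1+\gamma})$ amortized time per point. On request, it computes an $O_\gamma(1)$-approximation for k-means or k-median in polynomial time and within the same memory.

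**Proof:** Run SUMMARIZE with the subroutine above. By Lemmas 5 and 2, every copy is $c$-sound for a constant $c$. Theorem 1 gives the summary, and Claim 1 with local search gives the centers.

There are $O(\log\Delta)$ copies, each storing $O(\ell M)=\tilde O(k)$ points. Apart from halving, an arrival requires one scan of these points. By Lemma 1, each copy processes at most $\sum_iN/2^{i+1}\le N$ pairs in all its halvings together. Lemma 5 now gives the time bound. □

If the centers are computed once, at the end, by the second method of Fact 1, then the total running time is $\tilde O(nkd+nd^{1+\gamma})$. That final step may use $\tilde O(k^2)$ additional words.

## 4 Clustering with Distances Only

We now give a simpler halving subroutine that uses no coordinates. Its price is a trade-off between memory and approximation factor.

**Definition 4 (Negative Type)** For $1\le p\le2$, a metric has *negative type $p$* if
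$$\sum_{i,j}w_iw_j\,\mathrm{dist}(x_i,x_j)^p\le0$$
for all finite families of points $x_i$ and reals $w_i$ with $\sum_iw_i=0$.

The case $p=1$ is negative type in the usual sense. Hilbert space has negative type $2$, and $\ell_p$ has negative type $p$ for $1\le p\le2$. By Schoenberg's theorem [29], in a metric of negative type $p$ the kernel
$$\kappa(x,y)=K^{-(\mathrm{dist}(x,y)/R)^p}$$
is positive semidefinite. Thus $\kappa(x,y)=\langle\phi(x),\phi(y)\rangle$ for unit vectors $\phi(x)$ in a Hilbert space.

**Algorithm KERNELHALVE(block $G$)** [21]

1. Divide $G$ into pairs arbitrarily, and set $w=0$.
2. For each pair in turn, name its points $x,y$ so that $\langle w,\phi(x)-\phi(y)\rangle\le1$. Keep $x$, and add $\phi(x)-\phi(y)$ to $w$.

The vector $w$ is represented by the choices made so far. Step 2 needs only an estimate of the inner product to within one, so it suffices to compute $O(M)$ kernel values to accuracy $1/(2M)$. Since $\kappa\ge0$, each pair increases $\|w\|^2$ by at most four. Hence
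$$\|\phi(G)-2\phi(S)\|\le\sqrt{2M}. \tag{4}$$

This bound is too weak to protect each cluster separately when $M$ is close to $k$. The proof below treats all $k$ clusters together.

**Theorem 3** Let $0<\delta\le1$. Consider insertion-only streams of at most $n$ points from a metric of negative type $p\in[1,2]$, with nonzero distances in $[1,\Delta]$. Given these parameters and $k$, a deterministic one-pass algorithm maintains a summary of every prefix with stretch $O(\delta^{-1/p})$. It accesses points only through distances and stores $O(k^{1+\delta}\log^3n\log\Delta)$ points. The same bound holds for its amortized number of distance and kernel evaluations per point. On request it computes, in polynomial time, an $O(\delta^{-1/p})$-approximation for k-median or an $O(\delta^{-2/p})$-approximation for k-means.

**Proof:** Run SUMMARIZE with KERNELHALVE and
$$K=\lceil64k^{1+\delta}\rceil,\qquad M=16\ell^2K,\qquad c=2(7/\delta)^{1/p}.$$
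The resource bounds follow as in Theorem 2. By Theorem 1 and Claim 1, it remains to show that COVER is $c$-sound.

Put $r=R/c$. Points at distance at most $2r$ have kernel value at least $\rho=K^{-\delta/7}$. Since $K\le65k^2$, we have $\rho\ge1/(2k^\delta)$, and so
$$\rho K\ge32k. \tag{5}$$

Fix a prefix with final counter $N$, and a set $C$ with $|C|\le k$. Let $U$ be the set of missed points within $r$ of $C$, and let $V=\|\phi(U)\|$. We may assume that $U$ is nonempty. Partition $U$ according to the nearest center. Each part has diameter at most $2r$, and $\kappa\ge0$, so the Cauchy–Schwarz inequality gives
$$V^2\ge\rho|U|^2/k. \tag{6}$$

To a halving of buffer $i$, associate the error vector $e=2^i(\phi(G)-2\phi(S))$. By (4) and Lemma 1, the norms of all error vectors sum to at most
$$\mathcal E=\ell N\sqrt{2/M}=N/\sqrt{8K}.$$

For $x\in U$, let $\mu_x,Y_x,Z_x$ denote $\mu,Y,Z$ at the moment when $x$ is tested. Then
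$$\phi(\mu_x)=\phi(Y_x+Z_x)+\sum_{e\text{ before the test of }x}e .$$
Take the inner product with $\phi(x)$ and sum over $x\in U$. We bound the three resulting terms.

- The left side is at least $V^2/2$, because $\mu_x$ contains $x$ and all earlier points of $U$.
- In $Y_x+Z_x$, the weight within $R$ of $x$ is less than $N/K$ by Lemma 1. The remaining weight is at most $N$ and has kernel value at most $1/K$. The first term on the right therefore contributes at most $2N|U|/K$.
- An error vector $e$ contributes $\langle e,\phi(U')\rangle$, where $U'$ consists of the points of $U$ tested after that halving. Since $\kappa\ge0$, we have $\|\phi(U')\|\le V$. The error vectors therefore contribute at most $\mathcal EV$.

We conclude that
$$V^2/2\ \le\ 2N|U|/K+\mathcal EV .$$
Hence either $V^2\le8N|U|/K$ or $V\le4\mathcal E$. In the first case, (5) and (6) give
$$|U|\le\frac{8kN}{\rho K}\le\frac N4.$$
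In the second case they give
$$|U|\le4\mathcal E\sqrt{k/\rho}=N\sqrt{\frac{2k}{\rho K}}\le\frac N4.$$
So COVER is $c$-sound. □

For Euclidean data, the choice $\delta=1/\log_2(2k)$ gives $\tilde O(k)$ stored points and $\tilde O(kd)$ amortized time per point in every dimension. The approximation factors are then $O(\log 2k)$ for k-means and $O(\sqrt{\log 2k})$ for k-median. We do not know whether an absolute constant factor is possible within these bounds using only distances, or whether the term $d^{1+\gamma}$ can be removed from Theorem 2.

## References

[1] N. Alon, L. Babai, and A. Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. *J. Algorithms*, 1986.

[2] N. Alon, O. Goldreich, J. Håstad, and R. Peralta. Simple constructions of almost k-wise independent random variables. *Random Structures and Algorithms*, 1992.

[3] V. Arya, N. Garg, R. Khandekar, A. Meyerson, K. Munagala, and V. Pandit. Local search heuristics for k-median and facility location problems. *SIAM J. Computing*, 2004.

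[4] B. Awerbuch and D. Peleg. Sparse partitions. In *Proc. FOCS*, 1990.

[5] A. Bagchi, A. Chaudhary, D. Eppstein, and M. T. Goodrich. Deterministic sampling and range counting in geometric data streams. *ACM Trans. Algorithms*, 2007.

[6] A. Barger and D. Feldman. k-Means for streaming and distributed big sparse data. In *Proc. SDM*, 2016. arXiv:1511.08990.

[7] V. Braverman, H. Lang, K. Levin, and Y. Rudoy. Metric k-median clustering in insertion-only streams. *Discrete Applied Mathematics*, 2021.

[8] M. Charikar, L. O'Callaghan, and R. Panigrahy. Better streaming algorithms for clustering problems. In *Proc. STOC*, 2003.

[9] V. Cohen-Addad, D. Saulpic, and C. Schwiegelshohn. Deterministic clustering in high dimensional spaces: Sketches and approximation. In *Proc. FOCS*, 2023. arXiv:2310.04076.

[10] V. Cohen-Addad, L. Wang, D. P. Woodruff, and S. Zhou. Fast, space-optimal streaming algorithms for clustering and subspace embeddings. arXiv:2504.16229, 2025.

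[11] M. Costa and E. Farokhnejad. Deterministic k-median clustering in near-optimal time. arXiv:2504.15115, 2025.

[12] M. Datar, N. Immorlica, P. Indyk, and V. Mirrokni. Locality-sensitive hashing scheme based on p-stable distributions. In *Proc. SoCG*, 2004.

[13] O. Gabber and Z. Galil. Explicit constructions of linear-sized superconcentrators. *JCSS*, 1981.

[14] D. Gillman. A Chernoff bound for random walks on expander graphs. *SIAM J. Computing*, 1998.

[15] S. Guha, N. Mishra, R. Motwani, and L. O'Callaghan. Clustering data streams. In *Proc. FOCS*, 2000.

[16] C. Guo, S. H.-C. Jiang, R. Krauthgamer, D. P. Woodruff, S. Xie, and S. Zhou. Adversarially robust streaming algorithms for (k,z)-clustering. arXiv:2611.07678, 2026.

[17] A. Gupta and K. Tangwongsan. Simpler analyses of local search algorithms for facility location. arXiv:0809.2554, 2008.

[18] V. Guruswami, C. Umans, and S. Vadhan. Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. *JACM*, 2009.

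[19] S. Har-Peled and S. Mazumdar. On coresets for k-means and k-median clustering. In *Proc. STOC*, 2004.

[20] P. Indyk. Uncertainty principles, extractors, and explicit embeddings of $\ell_2$ into $\ell_1$. In *Proc. STOC*, 2007.

[21] Z. Karnin and E. Liberty. Discrepancy, coresets, and sketches in machine learning. In *Proc. COLT*, 2019.

[22] E. Kushilevitz, R. Ostrovsky, and Y. Rabani. Efficient search for approximate nearest neighbor in high dimensional spaces. *SIAM J. Computing*, 2000.

[23] G. S. Manku, S. Rajagopalan, and B. G. Lindsay. Approximate medians and other quantiles in one pass and with limited memory. In *Proc. SIGMOD*, 1998.

[24] R. R. Mettu and C. G. Plaxton. The online median problem. *SIAM J. Computing*, 2003.

[25] A. Meyerson. Online facility location. In *Proc. FOCS*, 2001.

[26] S. Narayanan. Deterministic O(1)-approximation algorithms to 1-center clustering with outliers. In *Proc. APPROX*, 2018.

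[27] L. O'Callaghan, N. Mishra, A. Meyerson, S. Guha, and R. Motwani. Streaming-data algorithms for high-quality clustering. In *Proc. ICDE*, 2002.

[28] P. Raghavan. Probabilistic construction of deterministic algorithms: Approximating packing integer programs. *JCSS*, 1988.

[29] I. J. Schoenberg. Metric spaces and positive definite functions. *Trans. AMS*, 1938.

[30] T. Zhang, R. Ramakrishnan, and M. Livny. BIRCH: An efficient data clustering method for very large databases. In *Proc. SIGMOD*, 1996.
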